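\documentclass[reqno,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools,esint,enumitem}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\MCP}{MCP}
\DeclareMathOperator{\PI}{PI}
\newcommand{\m}{\mathfrak m}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
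\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\V}{\mathcal V}
\newcommand{\Net}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\begin{document}
\title[Talagrand's inequality for diffusions with Gaussian bounds]{Talagrand's inequality without curvature for diffusions with Gaussian bounds: Propagation and concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that Talagrand's inequality $T_2$ is propagated by every continuous process with two-sided Gaussian transition bounds, on any complete geodesic space with local doubling and a local Poincar\'e inequality of exponent less than two. No curvature bound, symmetry, time homogeneity or regularity of the coefficients is required, and a bounded adapted drift may be added. This covers uniformly parabolic equations in divergence form with measurable time-dependent coefficients, and nonnegative vorticities of the two-dimensional Navier--Stokes equation. The logarithmic Sobolev inequality is not propagated in this generality: it fails on the line for a smooth coefficient uniformly close to one. Our criterion also gives time-uniform $T_2$ constants, at every temperature, for drifts on $\R^n$ that are Lipschitz and dissipative at large distances. As an application, we prove Gaussian concentration in $2$-Wasserstein distance, over finite time intervals, for McKean--Vlasov particle systems built on such a process, with a bounded measurable interaction and an initial law satisfying $T_2$.
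\end{abstract}

\maketitle

\section{Introduction}

Gaussian concentration of empirical measures in $2$-Wasserstein distance is governed by Talagrand's inequality $T_2$. For independent samples, this inequality is both sufficient and necessary \cite{BGV,Gozlan}. For particles approximating a diffusion equation, one therefore needs to know that the equation transmits $T_2$ from the initial datum to later times. This is usually deduced from a lower curvature bound, through either a logarithmic Sobolev inequality or a coupling.

The restriction is visible in the recent work of Junn\'e \cite{Junne}. There, the estimates for independent samples hold under the measure contraction property $\MCP(K,n)$. The estimates for interacting particles require a Riemannian manifold with Ricci curvature bounded below and convex potentials, and $T_2$ is propagated by parallel coupling. No such coupling exists on the Heisenberg group \cite{BJ}, the basic sub-Riemannian example of a space with the measure contraction property. Curvature is also unavailable on $\R^n$ when the diffusion coefficient is rough, as it may be in a nonlinear equation.

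We show that curvature is not needed. On a geodesic space with local doubling and a local Poincar\'e inequality, let a continuous process satisfy two-sided Gaussian bounds. If its initial law satisfies $T_2(\lambda)$, then its law at time $t$ satisfies $T_2(\lambda_t)$, where
\[
\lambda_t^{-1}=C\,(\lambda^{-1}+t).
\]
Up to the constant $C$, this is the behavior of the Euclidean heat flow. The coefficients may depend on time in an arbitrary measurable way, which is what allows applications to nonlinear equations. We also show that the logarithmic Sobolev inequality fails in this class, so the result cannot be reached through the Otto--Villani theorem \cite{OV}. We then deduce concentration estimates for particle systems with bounded measurable interactions.

\subsection{Related literature}

Transport inequalities for diffusions with Lipschitz or monotone coefficients were proved by Djellout--Guillin--Wu \cite{DGW} and Cattiaux--Guillin \cite{CG2}. The propagation of $T_2$ on manifolds in \cite[Remark 4.7]{Junne} follows the latter work. Bahlali--Mouchtabih--Tangpi \cite{BMT} treat classes of measurable drifts, under regularity assumptions on the diffusion coefficient. In sub-Riemannian geometry, the gradient estimates of Li \cite{Li} and Eldredge \cite{Eldredge} yield the logarithmic Sobolev inequality, and hence $T_2$, for the heat kernel of groups of Heisenberg type; see \cite{FKLLR}. These estimates rest on sharp asymptotics of an explicit kernel.

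For time-dependent drifts on $\R^n$, Monmarch\'e--Ren--Wang \cite{MRW} obtained time-uniform logarithmic Sobolev inequalities at high temperature, or for suitable smooth perturbations of a reference drift. The preprint \cite{UFI} proves such inequalities, with dimension-free constants, for the transition laws of Langevin diffusions that are dissipative at large distances. Our time-uniform result concerns the weaker inequality $T_2$, but allows measurable time-dependent drifts at every temperature.

Our proofs use several known ideas. Chains of balls are a standard way to prove Poincar\'e inequalities \cite{HK}. Cattiaux--Guillin \cite{CG1} studied $T_2$ by treating the bounded and the large part of a density separately, and gave the first example of $T_2$ without a logarithmic Sobolev inequality. Studying a measure through its conditional laws along a filtration is in the spirit of Eldan's stochastic localization \cite{Eldan}. The additional ingredient here is that both the chain of balls and the transport of the large part are read off the trajectory of the process. For the particle system we use the entropy method for bounded interactions \cite{JW,Lacker} and the time discretization of \cite{BGV}.

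\subsection{Organization}

Section~\ref{sec:results} contains the definitions and the statements. In Section~\ref{sec:single} we prove a general criterion for $T_2$, deduce the propagation results, and construct the counterexample. Section~\ref{sec:particles} treats the particle system. Two standard lemmas are proved in the appendices.

\section{Definitions and main results}\label{sec:results}

\subsection{Transport and functional inequalities}

Throughout, $(E,d)$ is a complete separable geodesic space, and $\m$ is a Borel measure that is positive and finite on balls. Balls are open. We write $W_2$ for the quadratic Wasserstein distance, $H(\cdot\mid\cdot)$ for the relative entropy, $f_B\coloneqq\fint_Bf\dd\m$ for the mean of $f$ on $B$, and
\[
|\nabla f|(x)\coloneqq\limsup_{y\to x}\frac{|f(y)-f(x)|}{d(x,y)}
\]
for the slope. The letters $C$ and $c$ denote positive constants that may change from line to line.

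\begin{definition}[Talagrand, Poincar\'e and logarithmic Sobolev inequalities]
A probability measure $\mu$ with finite second moment satisfies $T_2(\lambda)$ if
\[
W_2^2(\nu,\mu)\le\frac2\lambda H(\nu\mid\mu)
\]
for all probability measures $\nu$. It satisfies a \emph{Poincar\'e inequality}, respectively a \emph{logarithmic Sobolev inequality}, with constant $C_0$ if, for all bounded Lipschitz $f$,
\[
\Var_\mu(f)\le C_0\int|\nabla f|^2\dd\mu,
\qquad\text{respectively}\qquad
\Ent_\mu(f^2)\le C_0\int|\nabla f|^2\dd\mu .
\]
\end{definition}

A Dirac mass satisfies $T_2(\lambda)$ for every $\lambda$. The next lemma is known; see \cite{OV} for the first part and \cite{Liu,Peyre} for the second. A proof in the present setting is given in Appendix~\ref{app:transport}.

\begin{lemma}[Transport and variance]\label{lem:known}
Let $\mu$ be a probability measure on $E$ with finite second moment.
\begin{enumerate}[label=(\roman*)]
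\item If $\mu$ satisfies $T_2(\lambda)$, then it satisfies a Poincar\'e inequality with constant $1/\lambda$.
\item If $\mu$ satisfies a Poincar\'e inequality with constant $C_0$, then every probability density $g$ with respect to $\mu$ satisfies $W_2^2(g\mu,\mu)\le4C_0\int(g-1)^2\dd\mu$.
\end{enumerate}
\end{lemma}

\subsection{Geometric setting}

\begin{definition}[Local doubling and Poincar\'e inequality]
Let $1\le q<2$, $A\ge2$ and $R>0$. The space $(E,d,\m)$ satisfies $\PI(q,A,R)$ if, for all $x\in E$, $0<r\le R$ and bounded Lipschitz $f$,
\[
\m(B(x,2r))\le A\,\m(B(x,r)),
\qquad
\fint_{B(x,r)}|f-f_{B(x,r)}|\dd\m\le Ar\Big(\fint_{B(x,2r)}|\nabla f|^q\dd\m\Big)^{1/q}.
\]
\end{definition}

Exponential volume growth is allowed. The following lemma, proved in Appendix~\ref{app:covering}, shows that the growth cannot be faster.

\begin{lemma}[Covering estimate]\label{lem:growth}
Assume $\PI(q,A,R)$. There is $C=C(A)$ such that, for all $y\in E$, $0<r\le R$ and integers $j\ge1$, we have $\m(B(y,jr))\le C^j\m(B(y,r))$, and every $(r/10)$-separated set has at most $C^j$ points in $B(y,jr)$.
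\end{lemma}

\begin{definition}[Gaussian bounds]\label{def:gaussian}
Let $(X_s)_{0\le s\le T}$ be a continuous $E$-valued process adapted to a filtration $(\F_s)$. It has \emph{Gaussian bounds} with constant $A$ if, for all $0\le s<t\le T$, the conditional law of $X_t$ given $\F_s$ almost surely has a density $p_{s,t}$ with respect to $\m$ such that
\begin{equation}\label{eq:aronson}
\frac{A^{-1}e^{-Ad^2(X_s,y)/(t-s)}}{\m(B(X_s,\sqrt{t-s}))}
\le p_{s,t}(y)\le
\frac{A\,e^{-d^2(X_s,y)/(A(t-s))}}{\m(B(X_s,\sqrt{t-s}))}.
\end{equation}
\end{definition}

\begin{remark}[Examples]\label{rem:examples}
In the following cases, for every $T$ there is $A$ such that $\PI(1,A,\sqrt T)$ and \eqref{eq:aronson} hold.
\begin{enumerate}[label=(\alph*)]
\item Brownian motion on a complete connected Riemannian manifold with Ricci curvature bounded below \cite{LY,HK}.
\item Horizontal Brownian motion on a Carnot group, with the Carnot--Carath\'eodory distance \cite{VSC,HK}.
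\item Brownian motion on an $\MCP(K,n)$ space in the sense of \cite{Ohta}, provided that the Cheeger energy is quadratic and almost every pair of points is joined by a unique geodesic. The Poincar\'e inequality is then given by \cite{vR}, and the Gaussian bounds by \cite{Sturm}.
\end{enumerate}
\end{remark}

\subsection{Propagation of Talagrand's inequality}

We add drifts by Girsanov's formula, which needs no differentiable structure. For a continuous martingale $M$ with $M_0=0$, let $\mathcal E(M)\coloneqq\exp(M-\frac12\langle M\rangle)$.

\begin{theorem}[Propagation of $T_2$]\label{thm:main}
Let $(E,d,\m)$ satisfy $\PI(q,A,\sqrt T)$, and let $(X_s)_{0\le s\le T}$ have Gaussian bounds with constant $A$ under $\P$. Let $M$ be a continuous $(\F_s)$-martingale, possibly zero, with $M_0=0$ and $\mathrm d\langle M\rangle_s\le L^2\dd s$. Let $\mu_t$ be the law of $X_t$ under $\mathcal E(M)_T\,\P$.

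If $\mu_0$ satisfies $T_2(\lambda)$, then $\mu_t$ satisfies $T_2(\lambda_t)$ for every $t\in[0,T]$, where
\begin{equation}\label{eq:main}
\lambda_t^{-1}=C\,(\lambda^{-1}+t)
\end{equation}
and $C$ depends only on $q$, $A$ and $L^2T$.
\end{theorem}

\begin{corollary}[Rough and nonlinear equations]\label{cor:pde}
Let $\mu_0$ satisfy $T_2(\lambda)$. Then $\mu_t$ satisfies $T_2(\lambda_t)$ with \eqref{eq:main}, for all $t\ge0$, in both of the following cases.
\begin{enumerate}[label=(\roman*)]
\item On $\R^n$, $\mu_t$ is obtained from $\mu_0$ through the fundamental solution of
\begin{equation}\label{eq:div}
\partial_t\mu=\nabla\cdot\big(a(t,x)\nabla\mu\big),
\end{equation}
where $a$ is measurable and symmetric with $\Lambda^{-1}\le a\le\Lambda$. Here $C=C(n,\Lambda)$.
\item On $\R^2$, $\mu_t$ is the solution constructed in \cite{GMO} of the vorticity equation
\[
\partial_t\mu+\gamma\,(\mathsf K*\mu)\cdot\nabla\mu=\Delta\mu,
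\qquad \mathsf K(x)=\frac{x^\perp}{2\pi|x|^2},\quad\gamma\in\R .
\]
Here $C=C(\gamma)$.
\end{enumerate}
\end{corollary}

\begin{proof}
In both cases $\mu_t$ is obtained from $\mu_0$ through probability kernels that satisfy the Chapman--Kolmogorov equation and \eqref{eq:aronson}, with a constant independent of $T$. This is Aronson's theorem \cite{Aronson} in case (i), and Osada's theorem \cite{Osada,GMO} in case (ii). The associated Markov process has a continuous version by Kolmogorov's criterion. We apply Theorem~\ref{thm:main} with $M=0$.
\end{proof}

The conclusion cannot be strengthened to a logarithmic Sobolev inequality.

\begin{theorem}[Failure of the logarithmic Sobolev inequality]\label{thm:counter}
For every $\eta\in(0,1)$ there is a smooth function $a:[0,\infty)\times\R\to[1-\eta,1+\eta]$, equal to $1$ for $t\le1/2$, such that the fundamental solution of \eqref{eq:div} started from $\delta_0$ satisfies no logarithmic Sobolev inequality at time $1$.
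\end{theorem}

In this example $\mu_{1/2}$ is Gaussian, and $\mu_1$ satisfies $T_2$ by Corollary~\ref{cor:pde}.

\subsection{A localization criterion}

Theorem~\ref{thm:main} follows from a criterion that involves only the conditional laws of the endpoint of a process. We measure their spread with a sequence of distances $d_k$, whose balls are denoted by $B_k(x,r)$. The model case is $d_k=2^kd/\sqrt t$ and $s_k=(1-4^{-k})t$.

\begin{definition}[Gaussian localization]\label{def:loc}
Let $d_0,d_1,\dots$ be complete separable geodesic distances on $E$ such that $2d_k\le d_{k+1}\le Ad_k$ and every $(E,d_k,\m)$ satisfies $\PI(q,A,1)$. Let $0=s_0<s_1<\cdots$ increase to $t$. A continuous adapted process $(Z_s)_{0\le s\le t}$ is a \emph{Gaussian localization} if, for all $k\ge0$, $s\in[s_k,s_{k+1}]$ and Borel $g\ge0$, almost surely
\begin{align}
\E\big[e^{d_k^2(Z_s,Z_t)/A}\mid\F_s\big]&\le A,\label{eq:U}\\
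\Big(\fint_{B_k(Z_s,1)}g^q\dd\m\Big)^{2/q}&\le A\,\E\big[g^2(Z_t)\mid\F_s\big].\label{eq:L}
\end{align}
\end{definition}

\begin{theorem}[Localization criterion]\label{thm:criterion}
Let $Z$ be a Gaussian localization. If the law of $Z_0$ satisfies $T_2(\lambda)$ for $d_0$, then the law of $Z_t$ satisfies $T_2(\lambda')$ for $d_0$, where $1/\lambda'=C(1+1/\lambda)$ and $C$ depends only on $A$.
\end{theorem}

The process $Z$ need not be the diffusion under study. In the next two results, $Z_s$ is a prediction of the final position, made from the position at time $s$.

\begin{corollary}[Time-uniform $T_2$ at every temperature]\label{cor:uniform}
Let $\sigma,\kappa,L>0$, and let $b:[0,\infty)\times\R^n\to\R^n$ be Borel and locally bounded, with
\begin{equation}\label{eq:drift}
|b(t,x)-b(t,y)|\le L(1+|x-y|),
\qquad
\big(b(t,x)-b(t,y)\big)\cdot(x-y)\le L-\kappa|x-y|^2
\end{equation}
for all $t,x,y$. Let $X$ be a weak solution of $\mathrm dX_t=b(t,X_t)\dd t+\sigma\dd\mathsf B_t$, where $\mathsf B$ is a Brownian motion. If the law of $X_0$ satisfies $T_2(\lambda)$, then the law of $X_t$ satisfies $T_2(\lambda_t)$ for all $t\ge0$, with
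\[
\lambda_t^{-1}=C\,(e^{-\kappa t}\lambda^{-1}+1),\qquad C=C(n,\sigma,\kappa,L).
\]
\end{corollary}

This applies, for instance, to McKean--Vlasov laws with a quadratic confinement and any bounded measurable interaction, including those with a phase transition.

\begin{corollary}[Kinetic equations]\label{cor:kinetic}
On $\R^{2n}$, set $|(x,v)|_\tau^2\coloneqq|x|^2/\tau^3+|v|^2/\tau$. Let $(X_t,V_t)$ be a continuous Markov process whose transition density $p$ from $(x,v)$ at time $s$ to $(x',v')$ at time $s+\tau$ satisfies, for all $s\ge0$ and $\tau>0$,
\begin{equation}\label{eq:kinetic}
A^{-1}\tau^{-2n}e^{-A|w|_\tau^2}\le p\le A\tau^{-2n}e^{-|w|_\tau^2/A},
\qquad w=(x'-x-\tau v,\,v'-v).
\end{equation}
If the initial law satisfies $T_2(\lambda)$ for the Euclidean distance, then the law at each time $t>0$ satisfies $T_2$ for this distance, with a constant depending only on $n,A,t,\lambda$.
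\end{corollary}

Only the bounds \eqref{eq:kinetic} on $[0,t]$ are used. Bounds of this form are known for the equation $\partial_t\mu+v\cdot\nabla_x\mu=\nabla_v\cdot(a\nabla_v\mu)$ with measurable uniformly elliptic $a(t,x,v)$; see \cite{LPP,AR}.

\subsection{Concentration for interacting particles}

Let $X$ have Gaussian bounds under $\P$, and let $\mathsf B$ be a continuous $\R^\ell$-valued martingale in the same filtration, with $\mathsf B_0=0$ and $\mathrm d\langle\mathsf B\rangle_s\le\mathrm{Id}\dd s$. Let $b:E\times E\to\R^\ell$ be Borel with $|b|\le L$, and write $b(x,\mu)\coloneqq\int b(x,y)\dd\mu(y)$. On the product space carrying $N$ independent copies $(X^i,\mathsf B^i)$, set $\widehat\mu_t^N\coloneqq\frac1N\sum_i\delta_{X_t^i}$. The laws of the interacting system and of its McKean--Vlasov limit are
\begin{align}
\P^N&\coloneqq\mathcal E\Big(\sum_{i=1}^N\int_0^\cdot b(X_s^i,\widehat\mu_s^N)\cdot\mathrm d\mathsf B_s^i\Big)_T\,\P^{\otimes N},\label{eq:PN}\\
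\overline\P&\coloneqq\mathcal E\Big(\int_0^\cdot b(X_s,\mu_s)\cdot\mathrm d\mathsf B_s\Big)_T\,\P,
\qquad\mu_s=\text{law of $X_s$ under }\overline\P.\label{eq:Pbar}
\end{align}
We recall in Section~\ref{sec:particles} why \eqref{eq:Pbar} has a unique solution. Let
\[
e_N\coloneqq\sup_{0\le t\le T}\int W_2(\widehat\mu_t^N,\mu_t)\dd\overline\P{}^{\otimes N}
\]
be the largest expected error for $N$ independent samples of one of the laws $\mu_t$.

\begin{theorem}[Concentration for bounded measurable interactions]\label{thm:particles}
In this setting, assume $\PI(q,A,\sqrt T)$ and suppose that $\mu_0$ satisfies $T_2(\lambda)$. There are $C,c>0$, independent of $N$ and $\varepsilon$, such that
\begin{equation}\label{eq:conc}
\P^N\Big(\sup_{0\le t\le T}W_2(\widehat\mu_t^N,\mu_t)>\varepsilon\Big)\le e^{-cN\varepsilon^2}
\end{equation}
whenever $N\ge2$ and $\varepsilon\ge C\big(e_N+\sqrt{(\log N)/N}\big)$.

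If, in addition, $(E,d,\m)$ satisfies $\MCP(K,n)$ with $K\le0$, then for every $n'>\max\{n,4\}$ there is $N_0$ such that \eqref{eq:conc} holds for all $0<\varepsilon<1$ and $N\ge N_0\varepsilon^{-n'}$.
\end{theorem}

\begin{remark}[Comparison with the coupling method]
Theorem~\ref{thm:particles} requires neither a Ricci bound nor any convexity or continuity of the interaction. It applies to compact manifolds and to sub-Riemannian spaces, which are outside the scope of \cite[Theorem 2.20]{Junne}. That theorem allows drifts of linear growth, so neither result contains the other. Unlike the $T_2$ constants obtained from curvature, ours depend on the dimension through $A$. They concern the law at a fixed time, and we make no claim about $T_2$ on path space.
\end{remark}

\section{Proofs for a single process}\label{sec:single}

\subsection{The localization criterion}

The proof rests on one observation. If the process visits a ball at a time when its remaining fluctuations are of the size of that ball, it has a fair chance of ending nearby. The probability of such a visit is therefore bounded by the mass that the \emph{final} law gives to a slightly larger ball. We use this first to sum local Poincar\'e inequalities along the trajectory. We then use it to move the large part of a density backwards along the trajectory, until there is room for it.

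\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Let $\mu_0$ and $\mu$ be the laws of $Z_0$ and $Z_t$. By \eqref{eq:U}, $\mu$ has a finite second moment. Slopes and Wasserstein distances refer to $d_0$, and constants depend only on $A$.

Set $\delta\coloneqq1/10$ and let $\Net_k$ be a maximal $\delta$-separated set for $d_k$. For $x\in\Net_k$, put
\[
B_{k,x}\coloneqq B_k(x,\delta),\qquad B_{k,x}^*\coloneqq B_k(x,8\delta),\qquad w_{k,x}\coloneqq e^{d_k^2(x,Z_t)/(2A)}.
\]
For each $k$ the balls $B_{k,x}$ cover $E$. By Lemma~\ref{lem:growth}, each point lies in at most $C$ of the balls $B_k(x,2)$, $x\in\Net_k$, and
\begin{equation}\label{eq:sumw}
\sum_{x\in\Net_k}w_{k,x}^{-1}\le C.
\end{equation}

\step{Step 1 (Probability of a visit).}
Let $\V_{k,x}$ be the event that $Z_s\in B_{k,x}$ for some $s\in[s_k,s_{k+1}]$. For $x\in\Net_0$, let $\V_x$ be the event that $Z_s\in B_{0,x}$ for some $s\in[0,t)$. We claim that, for every Borel $g\ge0$,
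\begin{gather}
\E[\one_{\V_{k,x}}w_{k,x}]\le2A\,\P(\V_{k,x}),
\qquad
\P(\V_{k,x})\Big(\fint_{B_{k,x}^*}g^q\dd\m\Big)^{2/q}\le A^3\int_{B_{k,x}^*}g^2\dd\mu,\label{eq:visit}\\
\E[\one_{\V_x}w_{0,x}]\le2A\,\P(\V_x),
\qquad
\P(\V_x)\le A\,\mu(B_0(x,2)).\label{eq:visit0}
\end{gather}
The balls are open and $Z$ is continuous. By monotone convergence, we may thus restrict the visiting times to a finite set. We split each event according to the first time $s$ of a visit in this set. Each piece belongs to $\F_s$, so it suffices to prove the corresponding conditional estimates given $\F_s$.

Suppose that $s\in[s_k,s_{k+1}]$ and $Z_s\in B_{k,x}$. Then $d_k^2(x,Z_t)\le2\delta^2+2d_k^2(Z_s,Z_t)$, and \eqref{eq:U} gives $\E[w_{k,x}\mid\F_s]\le2A$. Moreover $B_{k,x}^*\subset B_k(Z_s,1)\subset B_k(x,16\delta)$, so that $\m(B_k(Z_s,1))\le A\,\m(B_{k,x}^*)$. Applying \eqref{eq:L} to $g\one_{B_{k,x}^*}$ completes the proof of \eqref{eq:visit}.

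Now suppose that $s\in[s_k,s_{k+1}]$ for some $k$, and $Z_s\in B_{0,x}$. Since $d_0\le d_k$, we again have $\E[w_{0,x}\mid\F_s]\le2A$. Also $B_k(Z_s,1)\subset B_0(x,2)$, so \eqref{eq:L} with $g=\one_{B_0(x,2)}$ gives $1\le A\,\P(Z_t\in B_0(x,2)\mid\F_s)$. This proves \eqref{eq:visit0}.

\step{Step 2 (A chain of balls along the trajectory).}
Let $f$ be bounded and Lipschitz, and set
\[
G_{k,x}\coloneqq\Big(\fint_{B_{k,x}^*}|\nabla f|^q\dd\m\Big)^{1/q}.
\]
By \eqref{eq:visit} and bounded overlap, for every $k$,
\begin{equation}\label{eq:energy}
\sum_{x\in\Net_k}\P(\V_{k,x})\,G_{k,x}^2\le C\int|\nabla f|^2\dd\mu.
\end{equation}
Let $B'$ be either a ball $B_{k,y}$ with $d_k(x,y)<3\delta$, or a ball $B_{k+1,y}$ that meets $B_{k,x}$. Then $B_k(y,\delta/A)\subset B'\subset B_k(x,4\delta)$. By doubling, $B'$ and $B_{k,x}$ both have measure comparable to that of $B_k(x,4\delta)$. The slope of $f$ for $d_k$ is at most $2^{-k}|\nabla f|$, so the Poincar\'e inequality on $B_k(x,4\delta)$ yields
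\begin{equation}\label{eq:link}
|f_{B'}-f_{B_{k,x}}|\le C\,2^{-k}G_{k,x}.
\end{equation}

Fix a trajectory, and choose $x_k,x_k'\in\Net_k$ with $Z_{s_k}\in B_{k,x_k}$ and $Z_{s_{k+1}}\in B_{k,x_k'}$. The set $Z([s_k,s_{k+1}])$ is compact and connected. Hence $B_{k,x_k}$ is joined to $B_{k,x_k'}$ by a finite chain of \emph{distinct} balls $B_{k,x}$, all meeting this set, in which consecutive balls intersect. The last ball meets $B_{k+1,x_{k+1}}$. Since $f_{B_{k,x_k}}\to f(Z_t)$, summing \eqref{eq:link} gives
\[
|f(Z_t)-f_{B_{0,x_0}}|\le C\,\Sigma,
\qquad
\Sigma\coloneqq\sum_{k\ge0}2^{-k}\sum_{x\in\Net_k}\one_{\V_{k,x}}G_{k,x}.
\]
By the Cauchy--Schwarz inequality and \eqref{eq:sumw},
\[
\Sigma^2\le C\sum_{k\ge0}2^{-k}\sum_{x\in\Net_k}\one_{\V_{k,x}}w_{k,x}\,G_{k,x}^2.
\]
Taking expectations and using \eqref{eq:visit} and \eqref{eq:energy}, we obtain
\begin{equation}\label{eq:Sigma}
\E\Sigma^2\le C\int|\nabla f|^2\dd\mu.
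\end{equation}

\step{Step 3 (Poincar\'e inequality for $\mu$).}
For $y\in\Net_0$, let $\psi_y\coloneqq(2\delta-d_0(y,\cdot))_+$ and $\varphi_y\coloneqq\psi_y/\sum_z\psi_z$. The denominator is at least $\delta$, and the functions $\varphi_y$ form a partition of unity with $\Lip\varphi_y\le C$. The function $F\coloneqq\sum_yf_{B_{0,y}}\varphi_y$ is bounded and Lipschitz. On $B_{0,x}$ we have
\[
F-f_{B_{0,x}}=\sum_{y:\,d_0(x,y)<3\delta}(f_{B_{0,y}}-f_{B_{0,x}})\varphi_y,
\]
so \eqref{eq:link} gives $|F-f_{B_{0,x}}|+|\nabla F|\le CG_{0,x}$ on this ball. It follows that $|f(Z_t)-F(Z_0)|\le C\Sigma$. Since $\mu_0(B_{0,x})\le\P(\V_{0,x})$, it also follows from \eqref{eq:energy} that $\int|\nabla F|^2\dd\mu_0\le C\int|\nabla f|^2\dd\mu$. By \eqref{eq:Sigma} and Lemma~\ref{lem:known}(i),
\begin{equation}\label{eq:poincare}
\Var_\mu(f)\le2\,\E|f(Z_t)-F(Z_0)|^2+2\Var_{\mu_0}(F)\le C(1+\lambda^{-1})\int|\nabla f|^2\dd\mu.
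\end{equation}

\step{Step 4 (Transport of the large part of a density).}
Let $\nu=\rho\mu$ be a probability measure with $H\coloneqq H(\nu\mid\mu)<\infty$. Then $H=\int\Phi(\rho)\dd\mu$, where $\Phi(u)\coloneqq u\log u-u+1\ge0$. Define
\[
h\coloneqq(\rho-2)_+,\qquad J\coloneqq\Big\lceil\sqrt{\log(e+h(Z_t))}\,\Big\rceil,
\]
so that $J\ge1$ and $h(Z_t)\le e^{J^2}$. We have $(u\wedge2-1)^2\le4\Phi(u)$ for all $u\ge0$, and $u\log(e+u)\le C\Phi(u)$ for $u\ge2$. Therefore
\begin{equation}\label{eq:entropy}
\int(\rho\wedge2-1)^2\dd\mu+\int(1+h)\log(1+h)\dd\mu+\E\big[h(Z_t)J^2\big]\le CH.
\end{equation}
We claim that $h\mu$ can be transported, at quadratic cost at most $C(1+\lambda^{-1})H$, to a measure carried by $\Net_0$ whose atoms $c_x$ satisfy
\begin{equation}\label{eq:atoms}
c_x\le C\,\P(\V_x).
\end{equation}
The measure $h\mu$ is the image under $Z_t$ of $\mathbb M\coloneqq h(Z_t)\,\P$, which has mass at most $1$. Set $D\coloneqq1+2\sqrt A$, and split $\mathbb M$ according to the event $\Omega'\coloneqq\{d_0(Z_0,Z_t)\ge DJ\}$.

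On $\Omega'$, by continuity, there is a time $s<t$ with $d_0(Z_s,Z_t)=DJ$. Hence there is $x\in\Net_0$ such that $\V_x$ occurs and $|d_0(x,Z_t)-DJ|\le1$. Let $\xi$ be the first such point in a fixed enumeration of $\Net_0$, and move the mass from $Z_t$ to $\xi$. By \eqref{eq:entropy}, this costs at most $(D+1)^2\E[h(Z_t)J^2]\le CH$. By \eqref{eq:visit0} and Markov's inequality, the mass received by $x$ is
\[
\mathbb M(\Omega'\cap\{\xi=x\})
\le\sum_{j\ge1}e^{j^2}\,\P\big(\V_x\cap\{d_0(x,Z_t)\ge2\sqrt A\,j\}\big)
\le2A\,\P(\V_x)\sum_{j\ge1}e^{j^2-2j^2}.
\]

On the complement of $\Omega'$, first move the mass from $Z_t$ to $Z_0$. This again costs at most $CH$. The resulting measure is $h_0\mu_0$, where $h_0(Z_0)\le\E[h(Z_t)\mid Z_0]$. Consider the probability measure
\[
\nu_0\coloneqq\frac{(1+h_0)\mu_0}{1+\int h_0\dd\mu_0}.
\]
By Jensen's inequality and \eqref{eq:entropy},
\[
H(\nu_0\mid\mu_0)\le\int(1+h_0)\log(1+h_0)\dd\mu_0\le\int(1+h)\log(1+h)\dd\mu\le CH.
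\]
Since $\mu_0$ satisfies $T_2(\lambda)$, some Markov kernel sends $\nu_0$ to $\mu_0$ at cost at most $CH/\lambda$. We have $h_0\mu_0\le2\nu_0$. The same kernel therefore sends $h_0\mu_0$ to a measure bounded by $2\mu_0$, at cost at most $CH/\lambda$. Finally, move each point to the center of a ball $B_{0,x}$ containing it, at cost at most $\int h\dd\mu\le CH$. The mass received by $x$ is at most $2\mu_0(B_{0,x})\le2\,\P(\V_x)$. Composing these three moves and adding the two parts proves the claim.

\step{Step 5 (Conclusion).}
Spread each atom $c_x$ over $B_0(x,2)$, proportionally to $\mu$. This costs at most $4\int h\dd\mu\le CH$. By \eqref{eq:atoms}, \eqref{eq:visit0} and bounded overlap, the resulting measure is $h'\mu$ with $h'\le C$ and $\int h'\dd\mu=\int h\dd\mu\le CH$. The probability density $\rho'\coloneqq\rho\wedge2+h'$ thus satisfies
\[
W_2^2(\nu,\rho'\mu)\le C(1+\lambda^{-1})H,
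\qquad
\int(\rho'-1)^2\dd\mu\le2\int(\rho\wedge2-1)^2\dd\mu+C\int h'\dd\mu\le CH.
\]
By \eqref{eq:poincare} and Lemma~\ref{lem:known}(ii), $W_2^2(\rho'\mu,\mu)\le C(1+\lambda^{-1})H$. The triangle inequality completes the proof.
\end{proof}

\subsection{Propagation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\E'$ for the expectation under $\mathcal E(M)_T\,\P$. Fix $0\le s<t\le T$, and set $r\coloneqq\sqrt{t-s}$ and $D\coloneqq\mathcal E(M)_t/\mathcal E(M)_s$. For $\F_t$-measurable $Y\ge0$ we have $\E'[Y\mid\F_s]=\E[DY\mid\F_s]$. Since $\mathcal E(\alpha M)$ is a martingale,
\begin{equation}\label{eq:girsanov}
\E[D^\alpha\mid\F_s]\le e^{|\alpha^2-\alpha|L^2T/2},\qquad\alpha\in\R.
\end{equation}
By the upper bound in \eqref{eq:aronson} and Lemma~\ref{lem:growth},
\[
\E\big[e^{d^2(X_s,X_t)/(2Ar^2)}\mid\F_s\big]\le A\sum_{j\ge0}C^{j+1}e^{-j^2/(2A)}<\infty.
\]
The Cauchy--Schwarz inequality and \eqref{eq:girsanov} then give
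\begin{equation}\label{eq:increment}
\E'\Big[\exp\Big(\frac{d^2(X_s,X_t)}{4A(t-s)}\Big)\,\Big|\,\F_s\Big]\le C.
\end{equation}
Let $r\le r'\le2r$. By the lower bound in \eqref{eq:aronson}, $p_{s,t}\ge c/\m(B(X_s,r'))$ on $B(X_s,r')$. H\"older's inequality yields
\begin{equation}\label{eq:lower}
\fint_{B(X_s,r')}g^q\dd\m\le C\,\E[g^q(X_t)\mid\F_s]
\le C\,\E'[g^2(X_t)\mid\F_s]^{q/2}\,\E\big[D^{-q/(2-q)}\mid\F_s\big]^{1-q/2},
\end{equation}
and the last factor is bounded by \eqref{eq:girsanov}.

Take $d_k\coloneqq2^kd/\sqrt t$ and $s_k\coloneqq(1-4^{-k})t$. For $s\in[s_k,s_{k+1}]$, the unit balls of $d_k$ have a radius $r'\in[r,2r]$ for $d$. By \eqref{eq:increment} and \eqref{eq:lower}, $X$ is a Gaussian localization under the new law, with a constant depending only on $q,A,L^2T$. The inequality $T_2(\lambda)$ for $d$ is the same as $T_2(\lambda t)$ for $d_0$. Hence \eqref{eq:main} follows from Theorem~\ref{thm:criterion}.
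\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
We compare $X$ with a contracting deterministic flow.

\step{Step 1 (Decomposition of the drift).}
Let $b_0$ be the convolution of $b$, in space, with a smooth compactly supported probability density at scale $\ell\ge1$. By the first condition in \eqref{eq:drift},
\[
|b-b_0|\le C_nL\ell,\qquad|\nabla b_0|\le C_nL,\qquad|\nabla^2b_0|\le C_nL/\ell.
\]
The second condition is inherited by $b_0$. Applying it to $x+he$ and $x$, where $|e|=1$ and $h>0$, gives
\[
e\cdot\nabla b_0\,e\le-\kappa+L/h^2+C_nLh/\ell.
\]
Choose $h$ and then $\ell$ so large that the right-hand side is at most $-\kappa/2$. The flow $\phi_{s,u}$ of $b_0$ is then $e^{-\kappa(u-s)/2}$-Lipschitz. Fix $t>0$ and set $Z_s\coloneqq\phi_{s,t}(X_s)$. This process is continuous and adapted, $Z_t=X_t$, and the law of $Z_0$ satisfies $T_2(e^{\kappa t}\lambda)$.

\step{Step 2 (Upper bound).}
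Fix $s<t$, and set $r\coloneqq\min\{1,\sqrt{t-s}\}$ and $Y_u\coloneqq X_u-\phi_{s,u}(X_s)$ for $u\ge s$. Then $Y_s=0$, $Y_t=Z_t-Z_s$, and $\mathrm dY_u=\beta_u\dd u+\sigma\dd\mathsf B_u$, with
\[
|\beta_u|\le C(1+|Y_u|),\qquad\beta_u\cdot Y_u\le-\tfrac\kappa2|Y_u|^2+C|Y_u|.
\]
For $c_0\coloneqq\kappa/(4\sigma^2)$, It\^o's formula bounds the drift of $e^{c_0|Y_u|^2}$ by $C-e^{c_0|Y_u|^2}$. After localization, this gives
\begin{equation}\label{eq:Y}
\E\big[e^{c_0|Y_u|^2}\mid\F_s\big]\le C\qquad\text{for all }u\ge s.
\end{equation}
If $t-s\le1$, Gronwall's lemma also gives $|Y_t|\le C(r^2+\sup_{s\le u\le t}|\mathsf B_u-\mathsf B_s|)$. In all cases, $\E[e^{c|Y_t|^2/r^2}\mid\F_s]\le C$.

\step{Step 3 (Lower bound).}
Let $s'\coloneqq t-r^2$. Either $s'=s$ or $r=1$. By \eqref{eq:Y}, there is a constant $C_1\ge2$ such that $\Omega'\coloneqq\{|Y_{s'}|\le C_1r\}$ satisfies $\P(\Omega'\mid\F_s)\ge1/2$. Let $\tau$ be the first time after $s'$ at which $|Y|\ge2C_1r$. The drift $\beta$ is bounded on $[s',\tau\wedge t)$, so the Girsanov density $D$ that removes it there satisfies $\E[D^2\mid\F_{s'}]\le C$.

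A Brownian motion of variance $\sigma^2$, started within distance $C_1r$ of the origin and killed at distance $2C_1r$, has density at least $cr^{-n}$ on $B(0,2r)$ after time $r^2$. Hence, on $\Omega'$,
\[
\fint_{B(Z_s,2r)}g\dd x\le C\,\E\big[Dg(Z_t)\one_{\{\tau>t\}}\mid\F_{s'}\big]\le C\,\E[g^2(Z_t)\mid\F_{s'}]^{1/2}.
\]
Squaring and conditioning on $\F_s$, we obtain $\big(\fint_{B(Z_s,2r)}g\dd x\big)^2\le C\,\E[g^2(Z_t)\mid\F_s]$.

Set $R\coloneqq\min\{1,\sqrt t\}$, $d_k(x,y)\coloneqq2^k|x-y|/R$, and $s_k\coloneqq t-4^{-k}R^2$ for $k\ge1$. For $s\in[s_k,s_{k+1}]$, $k\ge0$, we have $r\le2^{-k}R\le2r$. Thus $Z$ is a Gaussian localization with $q=1$ and a constant independent of $t$. Theorem~\ref{thm:criterion} gives $T_2$ with inverse constant $C(e^{-\kappa t}\lambda^{-1}+R^2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kinetic}]
Set $Z_s\coloneqq(X_s+(t-s)V_s,V_s)$ and $s_k\coloneqq(1-4^{-k})t$, and let $d_k$ be the distance of the norm $|\cdot|_{4^{-k}t}$. Each $d_k$ is Euclidean, and $2d_k\le d_{k+1}\le8d_k$. For $s\in[s_k,s_{k+1}]$, the distance of the norm $|\cdot|_{t-s}$ lies between $d_k$ and $8d_k$. Since $w=Z_t-Z_s$ in \eqref{eq:kinetic} when $\tau=t-s$, conditions \eqref{eq:U} and \eqref{eq:L} hold with $q=1$ and a constant depending on $n$ and $A$. The law of $Z_0$ is a linear image of the initial law, so it satisfies $T_2$ for $d_0$. We conclude by Theorem~\ref{thm:criterion} and the equivalence of norms.
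\end{proof}

\subsection{Failure of the logarithmic Sobolev inequality}

We prescribe the tail function $e^{-S(t,x)}$ of the solution and read off the coefficient. Indeed, $u\coloneqq-\partial_xe^{-S}$ solves \eqref{eq:div} as soon as $\partial_te^{-S}=a\,\partial_x^2e^{-S}$, that is,
\begin{equation}\label{eq:a}
-\partial_tS=a\,\big((\partial_xS)^2-\partial_x^2S\big).
\end{equation}
In a Gaussian tail, $(\partial_xS)^2$ is comparable to $S$ at time $1$. We lower the slope by many small perturbations, nested inside each other. Their effects on the slope multiply, while their effects on $a$ do not accumulate.

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
We first work with \eqref{eq:a} without its second-order term.

\step{Step 1 (Nested profiles).}
Let $\sigma_0(s,y)\coloneqq y-s$. We construct $\theta\in(0,1)$ and smooth functions $\sigma_k$ on $\R^2$, equal to $\sigma_0$ outside a compact set, such that
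\begin{equation}\label{eq:profile}
\partial_y\sigma_k>0,\qquad
\Big|\frac{-\partial_s\sigma_k}{(\partial_y\sigma_k)^2}-1\Big|\le\frac\eta2,\qquad
\sigma_k=\theta^ky-\theta^{2k}s\ \text{ near the origin}.
\end{equation}
Let $\chi\in C_c^\infty(\R^2)$ equal $1$ near the origin, and set
\[
\sigma_1\coloneqq y-s+\chi(s,y)\big((\theta-1)y-(\theta^2-1)s\big).
\]
This function satisfies \eqref{eq:profile} if $\theta$ is close enough to $1$. Given $\sigma_k$, consider
\[
\epsilon\,\sigma_1\big(\theta^{2k}s/\epsilon,\ \theta^ky/\epsilon\big).
\]
The first two properties in \eqref{eq:profile} are invariant under this rescaling. The rescaled function equals $\theta^{k+1}y-\theta^{2k+2}s$ near the origin. It equals $\theta^ky-\theta^{2k}s$ outside a compact set that shrinks to the origin as $\epsilon\to0$. For small $\epsilon$, we obtain $\sigma_{k+1}$ by substituting it for $\sigma_k$ in a neighborhood of the origin on which $\sigma_k$ is linear.

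\step{Step 2 (Insertion in the Gaussian tail).}
Let $e^{-S_0(t,x)}\coloneqq\int_x^\infty(4\pi t)^{-1/2}e^{-z^2/(4t)}\dd z$, so that $S_0$ solves \eqref{eq:a} with $a=1$. Fix $k$, a compact neighborhood $\mathcal K_k$ of the support of $\sigma_k-\sigma_0$, and $y_k>0$ such that $\sigma_k(0,y)=\theta^ky$ on $[0,y_k]$. For parameters $\Gamma,p>0$, define on the window
\[
t=1+\Gamma s/p^2,\qquad x=2p+\Gamma y/p,\qquad(s,y)\in\mathcal K_k,
\]
the function $S\coloneqq S_0+\Gamma(\sigma_k-\sigma_0)(s,y)$.

The usual estimates of the Gaussian tail give $\partial_xS_0\sim x/(2t)$ as $x/\sqrt t\to\infty$, and $0\le\partial_x^2S_0\le1/(2t)$. Thus, as $p\to\infty$ with $\Gamma$ fixed, uniformly on the window,
\[
\frac{\partial_xS}{p}\to\partial_y\sigma_k,\qquad
\frac{\partial_tS}{p^2}\to\partial_s\sigma_k,\qquad
\frac{\partial_x^2S}{p^2}\to\frac{\partial_y^2\sigma_k}{\Gamma}.
\]
Choose first $\Gamma=\Gamma_k\ge4/(\theta^ky_k)$ large, and then $p=p_k$ large. By \eqref{eq:profile}, we can ensure that $\partial_xS>0$ on the window, that \eqref{eq:a} defines there a smooth function $a$ with $|a-1|\le\eta$, and that
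\begin{equation}\label{eq:slope}
\tfrac12\theta^kp_k\le\partial_xS(1,x)\le2\theta^kp_k
\qquad\text{for }2p_k\le x\le2p_k+\Gamma_ky_k/p_k.
\end{equation}
We also arrange that the windows, for $k\ge1$, are disjoint, lie in $\{t>1/2\}$ and tend to infinity. Outside them, set $S\coloneqq S_0$ and $a\coloneqq1$.

The functions $S$ and $a$ are smooth, and $u=-\partial_xe^{-S}$ is a positive solution of \eqref{eq:div} that equals the heat kernel for $t\le1/2$. By uniqueness of nonnegative solutions of the Cauchy problem \cite{Aronson}, it is the fundamental solution.

\step{Step 3 (Test functions).}
Let $\mu\coloneqq u(1,x)\dd x$. The function $S(1,\cdot)$ is increasing and has the standard exponential law under $\mu$. Set $m_k\coloneqq S(1,2p_k)=S_0(1,2p_k)\ge p_k^2$, and
\[
f_k\coloneqq\min\big\{(S(1,\cdot)-m_k)_+,\,1\big\}.
\]
By \eqref{eq:slope} and the choice of $\Gamma_k$, $S(1,\cdot)$ increases by at least $2$ on the interval appearing there. Hence $|f_k'|\le2\theta^kp_k$, and
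\[
\int|f_k'|^2\dd\mu\le4\theta^{2k}p_k^2e^{-m_k}.
\]
On the other hand, Jensen's inequality gives
\[
\Ent_\mu(f_k^2)\ge\log\frac1{\mu(f_k>0)}\int f_k^2\dd\mu\ge m_ke^{-m_k-1}.
\]
The ratio of entropy to energy is at least $\theta^{-2k}/(4e)$, which tends to infinity.
\end{proof}

\section{An interacting particle system}\label{sec:particles}

\subsection{Description of the system and construction of the nonlinear law}

Let $X$ be Brownian motion, with generator $\Delta$, on a Riemannian manifold as in Remark~\ref{rem:examples}(a). Embed the manifold isometrically in $\R^\ell$, and let $\sqrt2\,\mathsf B$ be the martingale part of $X$. If $b(x,y)$ is tangent at $x$, then under \eqref{eq:PN} the $i$-th particle is a Brownian motion with drift $\frac{\sqrt2}N\sum_jb(X^i,X^j)$. On a Carnot group, one takes for $\mathsf B$ the driving Brownian motion, and $b$ lists the components of a horizontal drift.

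Well-posedness of \eqref{eq:Pbar} is standard \cite{Lacker}. For a measurable curve $\nu=(\nu_s)$ of probability measures, let $\Psi(\nu)_t$ be the law of $X_t$ when $\mu_s$ is replaced by $\nu_s$ in the density in \eqref{eq:Pbar}. Pinsker's inequality and Girsanov's theorem give
\[
\|\Psi(\nu)_t-\Psi(\nu')_t\|_{\mathrm{TV}}^2\le CL^2\int_0^t\|\nu_s-\nu_s'\|_{\mathrm{TV}}^2\dd s.
\]
An iterate of $\Psi$ is therefore a contraction, and $\Psi$ has a unique fixed point.

\subsection{Comparison with independent particles}

Set $\Q\coloneqq\overline\P{}^{\otimes N}$. The next proposition takes the place of a coupling.

\begin{proposition}[Transfer of small probabilities]\label{prop:transfer}
There is $\vartheta\in(0,1]$, depending only on $L,T,\ell$, such that $\P^N(\mathcal A)\le e\,\Q(\mathcal A)^\vartheta$ for every $N$ and every event $\mathcal A$ observable at time $T$.
\end{proposition}

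\begin{proof}
Let $\Delta_s^i\coloneqq b(X_s^i,\widehat\mu_s^N)-b(X_s^i,\mu_s)$ and $\Xi_s\coloneqq\sum_i|\Delta_s^i|^2$. By Girsanov's theorem, the density process of $\P^N$ with respect to $\Q$ is $\mathcal E(M)$, where $M$ is a continuous $\Q$-martingale with $\mathrm d\langle M\rangle_s\le\Xi_s\dd s$.

Under $\Q$ and given $X_s^i$, the vector $N\Delta_s^i$ is the sum of one bounded term and $N-1$ independent centered terms, all of norm at most $2L$. By convexity and Hoeffding's inequality, there is $c=c(L,\ell)$ such that
\begin{equation}\label{eq:hoeffding}
\E_\Q\,e^{c\Xi_s}\le\frac1N\sum_{i=1}^N\E_\Q\,e^{cN|\Delta_s^i|^2}\le2.
\end{equation}

Assume $\P^N(\mathcal A)>0$. Let $\mathbb S\coloneqq\P^N(\cdot\mid\mathcal A)$ and $I\coloneqq H(\mathbb S\mid\P^N)=-\log\P^N(\mathcal A)$. Let $H_t$ be the relative entropy of $\mathbb S$ with respect to $\Q$, both restricted to the events observable at time $t$. The process $\widetilde M\coloneqq M-\langle M\rangle$ is a $\P^N$-martingale, and $\log\mathcal E(M)=\log\mathcal E(\widetilde M)+\langle M\rangle$. The variational formula for the entropy gives $\E_{\mathbb S}\log\mathcal E(\widetilde M)_t\le I$. Using this formula again with \eqref{eq:hoeffding}, we find
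\[
H_t\le I+\E_{\mathbb S}\log\mathcal E(M)_t
\le2I+\int_0^t\E_{\mathbb S}\,\Xi_s\dd s
\le2I+\frac1c\int_0^t(H_s+\log2)\dd s.
\]
Since $\Xi_s\le4NL^2$, the function $H_t$ is bounded. Gronwall's lemma yields $H_T\le C(I+1)$, with $C\ge1$. As $\mathbb S(\mathcal A)=1$, we have $-\log\Q(\mathcal A)\le H_T$. The result follows with $\vartheta=1/C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:particles}]
We estimate the event in \eqref{eq:conc} under $\Q$, and then apply Proposition~\ref{prop:transfer}.

\step{Step 1 (Fixed times).}
Theorem~\ref{thm:main} applies to $\overline\P$, so all the laws $\mu_t$, $0\le t\le T$, satisfy $T_2(\lambda_*)$ for one $\lambda_*>0$. The quantity $W_2(\widehat\mu_t^N,\mu_t)$ is an $N^{-1/2}$-Lipschitz function of the positions, for the $\ell^2$ product distance. The inequality $T_2(\lambda_*)$ tensorizes and implies Gaussian concentration of Lipschitz functions around their mean \cite{GL}. Thus, for $u>0$,
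\begin{equation}\label{eq:fixed}
\Q\big(W_2(\widehat\mu_t^N,\mu_t)>e_N+u\big)\le e^{-\lambda_*Nu^2/2}.
\end{equation}

\step{Step 2 (Oscillation on short intervals).}
Let $\tau\coloneqq T/N$ and $t_j\coloneqq j\tau$. For one particle and $0\le j<N$, set
\[
\omega_j\coloneqq\sup_{t_j\le s\le t_{j+1}}d(X_{t_j},X_s),\qquad\zeta\coloneqq d(X_{t_j},X_{t_{j+1}}).
\]
Expectations in this step are taken under $\overline\P$. For $s\in[t_j,t_{j+1}]$, the triangle inequality and \eqref{eq:increment} give
\[
d(X_{t_j},X_s)\le\E[\zeta\mid\F_s]+\E[d(X_s,X_{t_{j+1}})\mid\F_s]\le\E[\zeta\mid\F_s]+C\sqrt\tau.
\]
By \eqref{eq:increment}, the submartingale $\exp\big(\E[\zeta\mid\F_s]^2/(8A\tau)\big)$ is bounded in $L^2$. Doob's inequality along a countable dense set of times gives $\E e^{c\omega_j^2/\tau}\le C$. In particular $W_2(\mu_{t_j},\mu_s)\le C\sqrt\tau$ on $[t_j,t_{j+1}]$. For the independent copies $\omega_j^i$ of $\omega_j$, Markov's inequality gives
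\begin{equation}\label{eq:osc}
\Q\Big(\frac1N\sum_{i=1}^N(\omega_j^i)^2>u^2\Big)\le\big(Ce^{-cNu^2/T}\big)^N.
\end{equation}

\step{Step 3 (Union bound).}
For $t\in[t_j,t_{j+1}]$,
\[
W_2(\widehat\mu_t^N,\mu_t)\le\Big(\frac1N\sum_{i=1}^N(\omega_j^i)^2\Big)^{1/2}+W_2(\widehat\mu_{t_j}^N,\mu_{t_j})+C\sqrt\tau.
\]
Suppose that $N\ge2$ and $\varepsilon\ge C_1\big(e_N+\sqrt{(\log N)/N}\big)$, with $C_1$ large. Then $e_N+C\sqrt\tau\le\varepsilon/2$ and $N\varepsilon^2\ge C_1^2\log N$. Applying \eqref{eq:fixed} and \eqref{eq:osc} with $u=\varepsilon/4$, we see that the event in \eqref{eq:conc} has $\Q$-probability at most $2Ne^{-cN\varepsilon^2}$, where $c$ does not depend on $C_1$. By Proposition~\ref{prop:transfer}, its $\P^N$-probability is at most $2eNe^{-\vartheta cN\varepsilon^2}$. For $C_1$ large enough this is at most $e^{-\vartheta cN\varepsilon^2/2}$, which proves \eqref{eq:conc}.

\step{Step 4 (Sample size under $\MCP$).}
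The space satisfies $\MCP(K,n')$, since $n'>n$ \cite{Ohta}. The law $\mu_0$ has a square-exponential moment because it satisfies $T_2$. By \eqref{eq:increment}, the exponential moments of $\mu_t$ of every order are then bounded uniformly in $t\le T$.

On an unbounded $\MCP(K,n')$ space with $n'>4$, \cite[Theorem 2.11]{Junne} bounds the expected $W_2$ error for $N$ independent samples by $CN^{-1/n'}$, where $C$ depends on the law only through one exponential moment of sufficiently high order. On a bounded space, the same bound follows from \cite[Theorem 1.1]{BLG} and the Bishop--Gromov inequality. Thus $e_N+\sqrt{(\log N)/N}\le CN^{-1/n'}$, and the last assertion follows.
\end{proof}

\appendix

\section{Transport and variance}\label{app:transport}

\begin{proof}[Proof of Lemma~\ref{lem:known}]
For bounded Lipschitz $f$, let $Q_sf(x)\coloneqq\inf_y\{f(y)+d^2(x,y)/(2s)\}$ and $Q_0f\coloneqq f$. This function is bounded and Lipschitz in $(s,x)$. For every $x$, it satisfies $\partial_sQ_sf\le-\frac12|\nabla Q_sf|^2$ for all but countably many $s$ \cite[Theorem 3.5]{AGS}. Kantorovich duality reads
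\[
\tfrac12W_2^2(\nu,\mu)=\sup_f\Big\{\int Q_1f\dd\nu-\int f\dd\mu\Big\}.
\]

(i) Suppose that $\int f\dd\mu=0$. The dual form of $T_2(\lambda)$ \cite{BG}, applied to $sf$, gives $\int e^{\lambda sQ_sf}\dd\mu\le1$. Write $Q_sf=f-sR_s$. Then $0\le R_s\le\frac12(\Lip f)^2$, and $\limsup_{s\to0}R_s\le\frac12|\nabla f|^2$ pointwise. Expanding to second order in $s$ and using Fatou's lemma, we obtain $\lambda\int f^2\dd\mu\le\int|\nabla f|^2\dd\mu$.

(ii) Set $g_s\coloneqq g+(1-s)^2(1-g)$ for $0\le s\le1$. Then $g_0=1$, $g_1=g$ and $g_s\ge(1-s)^2$. Write $\chi^2\coloneqq\int(g-1)^2\dd\mu$ and $y_s^2\coloneqq(1-s)^2\int|\nabla Q_sf|^2\dd\mu$. Differentiating $Q_sf\,g_s$ in $s$ and applying the Poincar\'e inequality to $Q_sf$, we obtain
\[
\int Q_1f\,g\dd\mu-\int f\dd\mu\le\int_0^1\Big(2\sqrt{C_0}\,\chi\,y_s-\tfrac12y_s^2\Big)\dd s\le2C_0\chi^2.
\]
The claim follows by duality.
\end{proof}

\section{Covering estimate}\label{app:covering}

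\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Let $\delta\coloneqq r/10$, and enlarge the given set to a maximal $\delta$-separated set $\Net$. Call $x,x'\in\Net$ neighbors if $d(x,x')\le3\delta$. As $x'$ ranges over the neighbors of $x$, the balls $B(x',\delta/2)$ are disjoint and contained in $B(x,4\delta)\subset B(x',8\delta)$. By doubling, $x$ has at most $A^4$ neighbors, and each satisfies $\m(B(x',\delta))\le A^2\m(B(x,\delta))$.

Fix $x_0\in\Net\cap B(y,\delta)$. Subdividing a geodesic, we can join $x_0$ to any point of $\Net\cap B(y,(j+1)r)$ in at most $10(j+1)$ steps between neighbors. There are thus at most $C^j$ such points, and the $\delta$-ball around each has measure at most $C^j\m(B(x_0,\delta))\le C^j\m(B(y,r))$. These balls cover $B(y,jr)$, which proves both assertions.
\end{proof}

\end{document}
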